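# POLYNOMIAL-TIME BAYESIAN LEARNING OF ONE-DIMENSIONAL CHAOTIC MAPS BY GROWING-BATCH LANGEVIN DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bayesian posterior given $N$ noisy observations of one orbit of a deterministic map. For a chaotic map it can have exponentially many local maxima. We prove that Langevin steps on a growing initial segment of the data, combined with resampling, sample this posterior in total variation at a cost polynomial in $N$. The result holds for smooth noise, on average over data drawn from the model, for every known sequence of one-dimensional maps with bounded derivatives and uniformly non-flat critical points. No hyperbolicity, mixing or identifiability is assumed. It extends to the logistic family with unknown parameter and initial state, and to a class of Anosov maps with one unstable direction. For the doubling map with von Mises noise we obtain an exponential separation. A single unadjusted chain on growing initial segments needs polynomially many steps. The same chain with full or uniformly random batches fails for $2^{N/10}$ steps, under every preassigned schedule of step sizes, batch sizes and tempering. Costs are counted in exact arithmetic, and the polynomial exponents are large.

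**Key words:** Langevin dynamics, Growing batches, Chaotic maps, Bayesian learning.

**AMS Subject Classification.** 65C05, 62F15, 37E05.

## 1. Introduction.

This work concerns the cost of Bayesian learning by Langevin dynamics with a growing batch of data. Such hybrid methods are designed to combine cheap early steps with accurate late steps. We ask whether they can also solve problems on which both the stochastic gradient and the full gradient method fail.

In the literature, [1] introduced stochastic gradient Langevin dynamics, and [2] analyzed growing batches for optimization. He and Xin [3] combined the two ideas. They studied weak convergence to the Langevin diffusion and observed improved accuracy on logistic regression, without a bound on the cost. For a recent cost analysis of stochastic gradient Langevin dynamics under dissipativity, see [4].

A separate line of work treats noisy observations of chaotic systems. The extreme roughness of their likelihoods was described in [5], and it has motivated methods that replace the likelihood by summary statistics [6]. [7] proposed to follow the optimum while lengthening the observation window, and [8] scaled Monte Carlo proposals by the inverse expansion of the orbit. On the rigorous side, [9] treats a fixed time window with precise or frequent observations, and [10] proves filter stability for expanding maps. Polynomial sampling bounds are known for nonlinear inverse problems whose posteriors concentrate in one log-concave region [11, 12], and for a fixed multimodal landscape at low temperature [13]. None of these results bounds the cost of sampling when the number of modes grows exponentially with the length of the record. We know of no earlier polynomial bound for general one-dimensional maps.

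We prove the following results.

1. Langevin steps on the first $n$ observations, $n=1,\dots,N$, with resampling between steps, sample the posterior at polynomial cost for all known one-dimensional maps with bounded derivatives and uniformly non-flat critical points (Theorem 3.5). The noise is smooth, and the total variation error is averaged over data from the model.
2. At polynomial cost, the same averaged error tends to zero for the logistic family with Gaussian noise, a uniform prior on the parameter and an arcsine prior on the initial state (Theorem 3.7). Anosov maps of a torus with one unstable direction are covered under a transversality condition (Theorem 3.8).
3. For expanding circle maps and smooth noise, one Metropolis-adjusted chain suffices, without resampling or averaging over the data. For linear maps the adjustment can be omitted (Theorem 4.1).
4. For the doubling map with von Mises noise, an unadjusted chain started from the prior needs exponential time if its batches are full or uniformly random, whatever its preassigned schedule (Theorem 4.2).

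Resampling with small moves goes back to [14, 15, 16], and we use the standard martingale decomposition of its error [17]. The difficulty is that a chaotic future depends on exponentially fine details of the initial state. Our main observation is that one move, of the right size, spreads the orbit at some past time over an interval of polynomially small measure, for a reference measure adapted to the critical points. The future depends only on the state at that time. Hence the predictions of all particles are dominated, up to a polynomial factor, by a single probability density. This replaces the usual mixing assumption.

Section 2 defines the model and the algorithms. Section 3 proves the first two results, Section 4 proves the last two, and Section 5 discusses their limits.

## 2. Preliminary Results.

Let $\mathbb T=\mathbb R/\mathbb Z$. The unknown is $\theta=(a,x)$. Under the prior, $x$ is uniform on $\mathbb T$ and $a$ is an independent parameter with law $\nu$. The parameter may be absent. Given $\theta$, the observations $y_1,\dots,y_N$ are independent, with positive densities $g_i(\theta)=p_i(y_i|\theta)$. Put

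$$Z_n=\int g_1\cdots g_n\,d\nu\,dx,\qquad \pi_n=\frac{g_1\cdots g_n}{Z_n},\qquad Z_0=1,\quad \pi_0=1. \tag{2.1}$$

We identify $\pi_n$ with the measure $\pi_n\,d\nu\,dx$. The target is $\pi_N$. Note that $Z_n$ is the marginal density of $(y_1,\dots,y_n)$. The marginal posterior density of $a$ with respect to $\nu$ is

$$\iota(a,y)=\int\pi_N(a,x)\,dx .$$

We write $\Pr$ for the joint law of $(\theta,y)$, $E_y$ for the average over the data, and $E$ for the average over the randomness of an algorithm. The total variation distance is $\|\mu-\mu'\|=\sup_{0\le\varphi\le1}|\mu(\varphi)-\mu'(\varphi)|$.

When $a$ is absent, the methods to be compared have the form

$$\theta_k=\theta_{k-1}+\frac{\varepsilon_k\beta_k}{2}\,\frac{N}{n_k}\sum_{i\in S_k}(\log g_i)'(\theta_{k-1})+\sqrt{\varepsilon_k}\,\eta_k \pmod 1. \tag{2.2}$$

Here $S_k$ is a batch of size $n_k$, $\beta_k\in[0,1]$ is a tempering factor, and the $\eta_k$ are independent standard normal variables. The hybrid method of [3] has $\beta_k=1$ and nondecreasing $n_k$. Its batches can be read either as random subsets or as the initial segments $\{1,\dots,n_k\}$. We use initial segments and $\beta_k=n_k/N$, so that the current target is $\pi_{n_k}$.

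We also use a preconditioner $\Lambda_n(\theta)^{-2}$, specified below. With primes denoting derivatives in $x$, the move at stage $n$ keeps $a$ fixed and is

$$x\longmapsto x+\frac{\varepsilon}{2\Lambda_n(\theta)^2}\sum_{i=1}^n(\log g_i)'(\theta)+\frac{\sqrt\varepsilon}{\Lambda_n(\theta)}\,\eta \pmod 1. \tag{2.3}$$

**Algorithm H.** Draw $\theta_0^1,\dots,\theta_0^M$ independently from the prior. For $n=1,\dots,N$, generate $\theta_n^1,\dots,\theta_n^M$ independently as follows: select one of the particles $\theta_{n-1}^j$ with probability proportional to $g_n(\theta_{n-1}^j)$, and apply (2.3) once. Return

$$\theta_N^1\qquad\text{and}\qquad \widehat Z=\prod_{n=1}^N\frac1M\sum_{j=1}^M g_n(\theta_{n-1}^j).$$

Let $\widehat\pi$ be the law of $\theta_N^1$ given the data. In our applications the algorithm uses $O(N^2M)$ evaluations of the maps, the observation density, their first derivatives, and the distance to a given finite set. All costs refer to exact real arithmetic.

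## 3. Look-ahead method.

We first analyze Algorithm H under a general condition, and then verify the condition for dynamical systems.

**Assumption A.** There are a number $P\ge\max(N,8)$, a set $\mathcal Y$ of data, and functions $1\le\Lambda_1\le\dots\le\Lambda_N<\infty$ of $\theta$ such that the following hold for $y\in\mathcal Y$ and all $\theta$ and $n$.

(A1) The function $1/\Lambda_n$ is $P$-Lipschitz in $x$. For $i\le n$, $\log g_i$ is $C^2$ in $x$, and

$$|(\log g_i)'|\le P\Lambda_n,\qquad |(\log g_i)''|\le P\Lambda_n^2 .$$

(A2) Let $I_n(\theta)=\{z:|z-x|\le P^{-2}/\Lambda_n(\theta)\}$. There are probability densities $q_n(y_n,\dots,y_N|a)$, not depending on $x$, such that

$$\Lambda_n(\theta)\int_{I_n(\theta)}(g_n\cdots g_N)(a,z)\,dz\le P\,q_n(y_n,\dots,y_N|a).$$

REMARK 3.1. *The functions $\Lambda_n$ may be exponentially large in $n$. Only $P$ enters the cost. The assumption remains true when $P$ is increased.*

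Fix $\varepsilon=P^{-10}$ and $y\in\mathcal Y$. Let $Q_n$ be the kernel of (2.3) with $\eta$ conditioned on $|\eta|\le P$. We begin by showing that $Q_n$ is local and almost preserves $\pi_n$.

LEMMA 3.2. *Under Assumption A, for $z\in I_n(\theta)$ and $k\le n$,*

$$\frac12\le\frac{\Lambda_n(a,z)}{\Lambda_n(\theta)}\le2,\qquad \Big|\log\frac{\pi_k(a,z)}{\pi_k(\theta)}\Big|\le 2P^2\Lambda_n(\theta)|z-x|\le2. \tag{3.1}$$

*The kernel $Q_n$ moves $x$ by at most $2P^{-4}/\Lambda_n(\theta)$. For each fixed $a$,*

$$e^{-5/P^2}\pi_n\le\pi_nQ_n\le e^{5/P^2}\pi_n. \tag{3.2}$$

*Proof.* On $I_n(\theta)$, the function $1/\Lambda_n$ changes by at most $1/(P\Lambda_n(\theta))$. Also $|(\log\pi_k)'|\le NP\Lambda_n\le P^2\Lambda_n$. This gives (3.1).

Fix $a$ and $\eta$, and write the move as $x+v(x)$. By (A1), almost everywhere,

$$|v|\le\frac{\varepsilon P^2/2+\sqrt\varepsilon P}{\Lambda_n}\le\frac{2P^{-4}}{\Lambda_n},\qquad |v'|\le\frac\varepsilon2(2P^3+P^2)+\sqrt\varepsilon P^2\le2P^{-3}.$$

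The move is therefore a bi-Lipschitz homeomorphism of $\mathbb T$. The image of $\pi_n(a,\cdot)$ has density $\pi_n(a,x)/(1+v'(x))$ at $x+v(x)$. By (3.1), the logarithm of its ratio to $\pi_n(a,x+v(x))$ has modulus at most $4P^{-2}+4P^{-3}\le5P^{-2}$. Averaging over $\eta$ proves (3.2). □

Define the weighted kernels and the look-ahead functions

$$\Gamma_n(\theta,d\theta')=\frac{\pi_n(\theta)}{\pi_{n-1}(\theta)}\,Q_n(\theta,d\theta'),\qquad H_n=\Gamma_{n+1}\cdots\Gamma_N1,\qquad H_N=1.$$

Since $\pi_{n-1}\Gamma_n=\pi_nQ_n$ and $N\le P$, iterating (3.2) gives, for each fixed $a$ and $n\le k$,

$$e^{-5/P}\pi_k\le\pi_n\Gamma_{n+1}\cdots\Gamma_k\le e^{5/P}\pi_k. \tag{3.3}$$

The next estimate bounds the influence of one particle on the rest of the run.

LEMMA 3.3. *Under Assumption A, for $1\le n\le N$,*

$$H_{n-1}(\theta)\le e^5P^6\,\frac{Z_{n-1}}{Z_N}\,q_n(y_n,\dots,y_N|a).$$

*Proof.* Write $\Lambda=\Lambda_n(\theta)$ and $I=I_n(\theta)$. On $I$ we have $\Lambda_k\ge\Lambda/2$ for all $k\ge n$. Each of the moves $Q_n,\dots,Q_N$, started in $I$, thus has length at most $4P^{-4}/\Lambda$. Since $4NP^{-4}\le P^{-2}$, a path started at $\theta$ stays in $I$.

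The density of $Q_n(\theta,\cdot)$ is at most $\Lambda/\sqrt\varepsilon=P^5\Lambda$. By (3.1),

$$\Gamma_n(\theta,dz)\le e^2P^5\Lambda\,\frac{\pi_n(a,z)}{\pi_{n-1}(\theta)}\,dz .$$

Apply $\Gamma_{n+1}\cdots\Gamma_N$ to both sides. The left side remains supported in $I$, and the right side is bounded by (3.3). Hence

$$H_{n-1}(\theta)\le e^3P^5\Lambda\int_I\frac{\pi_N(a,z)}{\pi_{n-1}(\theta)}\,dz\le e^5P^5\,\frac{Z_{n-1}}{Z_N}\,\Lambda\int_I(g_n\cdots g_N)(a,z)\,dz,$$

where the last step uses (3.1) with $k=n-1$. Now apply (A2). □

### 3.1. Convergence.

THEOREM 3.4. *Under Assumption A, run Algorithm H with $\varepsilon=P^{-10}$ and $M=\lceil P^{11}\rceil$. Then, for an absolute constant $C$,*

$$E_y\|\widehat\pi-\pi_N\|\le\frac CP+\Pr(y\notin\mathcal Y)+C\Pr\big(y\in\mathcal Y,\ \iota(a,y)>P\big). \tag{3.4}$$

*The last term can be omitted if the $q_n$ do not depend on $a$. The same bound holds for $E_yE\min(1,|\widehat Z/Z_N-1|)$.*

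*Proof.* The probability that some Gaussian variable in the run exceeds $P$ in modulus is at most $2NMe^{-P^2/2}\le C/P$. We may therefore use the kernels $Q_n$. Fix $y\in\mathcal Y$.

*Step 1: Reduction to the normalizing constant.* Put $W_0=1$ and

$$W_n=W_{n-1}\,\frac1M\sum_j\frac{\pi_n}{\pi_{n-1}}(\theta_{n-1}^j),\qquad \mu_n^M=\frac{W_n}M\sum_j\delta_{\theta_n^j}.$$

Then $W_N=\widehat Z/Z_N$. Given the earlier stages, $W_n$ is known and the $\theta_n^j$ are independent with a common law $\zeta_n$. We have $\zeta_0=\pi_0$ and $W_n\zeta_n=\mu_{n-1}^M\Gamma_n$. Therefore

$$E\mu_n^M=E[W_n\zeta_n]=\mu_n:=\pi_0\Gamma_1\cdots\Gamma_n .$$

For $0\le\varphi\le1$, we have $\widehat\pi(\varphi)=E[\mu_N^M(\varphi)/W_N]$ and

$$|\mu_N^M(\varphi)/W_N-\mu_N^M(\varphi)|\le|W_N-1|.$$

By (3.3),

$$\|\widehat\pi-\pi_N\|\le E|W_N-1|+C/P. \tag{3.5}$$

*Step 2: A martingale.* Let $G=\{\theta:\iota(a,y)\le P\}$. The moves do not change $a$, so $\Gamma_n(1_GH_n)=1_GH_{n-1}$. Thus $X_n=\mu_n^M(1_GH_n)$ is a martingale, with initial value $X_{-1}:=\mu_N(G)$. Conditional independence and the Cauchy–Schwarz inequality give

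$$E|X_n-X_{n-1}|\le E\Big[W_n\sqrt{\zeta_n(1_GH_n^2)/M}\Big]\le\sqrt{\mu_n(1)\,\mu_n(1_GH_n^2)/M}.$$

Since $W_N=X_N+\mu_N^M(G^c)$, (3.3) yields

$$E|W_N-1|\le \frac C{\sqrt M}\sum_{n=0}^N\sqrt{\pi_n(1_GH_n^2)}+C\pi_N(G^c)+\frac CP. \tag{3.6}$$

*Step 3: Averaging over the data.* Let $n<N$. Bound one factor $H_n$ by Lemma 3.3. For the other, (3.3) gives

$$\int(\pi_nH_n)(a,x)\,dx\le e\,\iota(a,y),$$

which is at most $eP$ on $G$. Hence

$$\pi_n(1_GH_n^2)\le e^6P^7\,\frac{Z_n}{Z_N}\int q_{n+1}(y_{n+1},\dots,y_N|a)\,\nu(da). \tag{3.7}$$

The data have density $Z_N$, while $Z_n\int q_{n+1}\,d\nu$ is a probability density in $y$. Consequently

$$E_y\big[1_{\mathcal Y}\,\pi_n(1_GH_n^2)\big]\le e^6P^7 .$$

This is trivially true for $n=N$ as well. By Jensen's inequality, the first term of (3.6) contributes at most $CP^{9/2}/\sqrt M\le C/P$. The average of $1_{\mathcal Y}\pi_N(G^c)$ is the last probability in (3.4). Together with (3.5), this proves both bounds.

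If the $q_n$ do not depend on $a$, take $G$ to be the whole space. Then (3.7) follows directly from Lemma 3.3 and $\pi_n(H_n)\le e$. □

### 3.2. One-dimensional maps.

Let $x_0=x$ and $x_i=f_i(a,x_{i-1})$, where each $x_i$ with $i\ge1$ takes values in $\mathbb T$ or in $[0,1]$. The observations have densities $g_i=p(y_i|x_i)$. For $K\ge2$, let $\mathcal Y_K$ be the set of data for which each function $z\mapsto\log p(y_i|z)$ is $C^2$ with first and second derivatives bounded by $K$. Primes on $f_i$ denote derivatives in the state.

**Assumption B.** The maps are $C^2$ in the state, with $|f_i'|,|f_i''|\le K$. For $0\le i<N$ there is a nonempty set $C_i$ of at most $K$ states, depending measurably on $a$, such that

$$|f_{i+1}''(z)|\operatorname{dist}(z,C_i)\le K|f_{i+1}'(z)|.$$

This is a quantitative form of non-flatness of the critical points. Every real-analytic map of $\mathbb T$ or $[0,1]$ satisfies it for some $K$.

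Let $C_N$ be any single point, and define

$$D_{i,j}=\frac{\partial x_j}{\partial x_i},\qquad D_i=D_{0,i},\qquad d_i(z)=\max\{\operatorname{dist}(z,C_i),K^{-N}\},$$

$$\Lambda_n=\max_{0\le i\le n}\frac{|D_i|}{d_i(x_i)}. \tag{3.8}$$

THEOREM 3.5. *Under Assumption B, Assumption A holds with (3.8), $\mathcal Y=\mathcal Y_K$ and any $P\ge8N^2K^2$. In particular, if the maps are known, then for every $\delta\in(0,1)$ Algorithm H achieves*

$$E_y\|\widehat\pi-\pi_N\|\le\delta+\Pr(y\notin\mathcal Y_K)$$

*at a cost polynomial in $N$, $K$ and $1/\delta$.*

*Proof.* Abbreviate $d_i(x_i)$ to $d_i$. Since $d_i\le1$ and $D_0=1$, we have $\Lambda_n\ge1$.

*Step 1: Condition (A1).* For $i\le n$,

$$D_i'=\sum_{j<i}f_{j+1}''(x_j)\,D_j^2\,D_{j+1,i}.$$

If $\operatorname{dist}(x_j,C_j)\ge K^{-N}$, Assumption B bounds the modulus of the $j$th term by $K|D_j||D_i|/d_j\le Kd_i\Lambda_n^2$. Otherwise $|D_j|\le K^{-N}\Lambda_n$ and $|f_{j+1}''D_{j+1,i}|\le K^N$, so the modulus is at most $K^{-N}\Lambda_n^2\le d_i\Lambda_n^2$. Thus $|D_i'|\le NKd_i\Lambda_n^2$.

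The Lipschitz functions $u_i=|D_i|/d_i$ therefore satisfy

$$|u_i'|\le\frac{|D_i'|}{d_i}+\frac{D_i^2}{d_i^2}\le(NK+1)\Lambda_n^2\quad\text{a.e.} \tag{3.9}$$

Hence $1/\Lambda_n$ is $(NK+1)$-Lipschitz. The chain rule gives $|(\log g_i)'|\le K\Lambda_n$ and $|(\log g_i)''|\le2NK^2\Lambda_n^2$.

*Step 2: Condition (A2).* Let $m\le n$ attain the maximum in (3.8) at $\theta$, and put $\Lambda=\Lambda_n(\theta)$. On $I_n(\theta)$ we have $\Lambda_n\le2\Lambda$ by (A1). Then (3.9) gives $u_m\ge\Lambda-4\Lambda/P\ge\Lambda/2$ there. So $x_m$ is strictly monotone on this interval. Its image has length at most $4P^{-2}<1$, and the map is injective. Changing variables,

$$\Lambda\int_{I_n(\theta)}g_n\cdots g_N\le2\int\prod_{i=n}^Np\big(y_i\,|\,f_i\circ\dots\circ f_{m+1}(z)\big)\,\frac{dz}{d_m(z)} .$$

Sum the right side over $m=0,\dots,n$. The sum does not depend on $x$. Since $\int dz/d_m\le2K(1+N\log K)\le2NK^2$, its integral over $(y_n,\dots,y_N)$ is at most $8N^2K^2\le P$. Normalizing the sum gives $q_n$.

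The last assertion follows from Theorem 3.4 with $P=\max(8N^2K^2,C/\delta)$. □

REMARK 3.6. *Adding polynomially small noise to the dynamics, or rounding to a polynomial grid, does not approximate the model in this generality. For example, $n$ halvings followed by $n$ doublings restore the state, but they amplify a perturbation of size $2^{-n}$ made in between to order one. The particles of Algorithm H are always exact orbits.*

### 3.3. The logistic family.

We now let the parameter be unknown. Take $a$ uniform on $[1,4]$ and

$$x_1=\sin^2(\pi x),\qquad x_{i+1}=ax_i(1-x_i)\quad(i\ge1),\qquad y_i=x_i+\sigma\xi_i, \tag{3.10}$$

where $\sigma>0$ is fixed and the $\xi_i$ are independent standard normal variables. The initial state $x_1$ has the arcsine law.

We use the following known dichotomy. For almost every $a$, the map $f(z)=az(1-z)$ satisfies one of two statements.

(i) Almost every orbit converges to a periodic orbit whose multiplier has modulus less than one.

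(ii) There is an invariant probability density $\rho\in L^{3/2}$, and almost every orbit eventually enters and remains in $\{\rho>0\}$.

Indeed, almost every non-regular parameter satisfies the Collet–Eckmann condition [18], and this condition gives an invariant density in $L^p$ for all $p<2$ [19]. For the statements about almost every orbit, see [20, Chapter V].

THEOREM 3.7. *For the model (3.10), run Algorithm H as in Theorem 3.4, with (3.8), $K=N$ and $P=N^{18}$. Its cost is polynomial in $N$, and $E_y\|\widehat\pi-\pi_N\|\to0$ as $N\to\infty$.*

*Proof.* For large $N$, Assumption B holds with $C_0=\{0,1/2\}$ and $C_i=\{1/2\}$ for $i\ge1$. Also $\Pr(y\notin\mathcal Y_N)\to0$. It remains to bound the last term of (3.4).

Put $R=N^7$. Say that $\theta$ has *type I* if $|D_{i,j}|\le R$ for all $0\le i\le j\le N$, and *type II* if $|D_{i,j}|\ge1/R$ for all such $i,j$. Let $B$ be the set of $\theta$ of neither type.

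*Step 1: $\pi_0(B)\to0$.* By dominated convergence we may fix $a$ satisfying (i) or (ii). In case (i), $\sup_{i\le j}|D_{i,j}|<\infty$ for almost every $x$. So type I has probability tending to one.

In case (ii), invariance gives

$$|(f^k)'(z)|\ge\frac{\rho(z)}{\rho(f^kz)}$$

for almost every $z\in\Omega:=\{\rho>0\}$. Under $\rho\,dz$, the event $\rho\notin[N^{-2},N^4]$ has probability $O(N^{-2})$. Let $F_N$ be the set of $z\in\Omega$ for which this event occurs at one of $z,fz,\dots,f^Nz$. Its invariant measure tends to zero, and hence so does its Lebesgue measure. For almost every $z\in\Omega\setminus F_N$, all derivatives along subsegments of this orbit have modulus at least $N^{-6}$.

Fix $t\ge1$. The law of $x_t$ is absolutely continuous, so the probability that $x_t\in F_N$ tends to zero. The first $t$ derivative factors are almost surely nonzero and do not depend on $N$. All their consecutive products therefore exceed $1/N$ in modulus with probability tending to one. Thus the upper limit of the probability that type II fails is at most the probability that $x_t\notin\Omega$. Let $t\to\infty$.

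*Step 2: Changing the parameter.* Let $(a,x)\notin B$, and let $b\in[1,4]$ satisfy $|b-a|\le N^{-17}$. Move the parameter from $a$ to $b$, with dots denoting derivatives along this path.

For type I, keep $x$ fixed. For type II, let $x$ solve $\dot x=-\partial_ax_N/D_N$, which keeps $x_N$ fixed. In the two cases, respectively,

$$\dot x_i=\sum_{1\le j\le i}D_{j,i}\,\partial_af_j,\qquad\qquad \dot x_i=-\sum_{i<j\le N}\frac{\partial_af_j}{D_{i,j}} .$$

As long as the defining bound of the type holds with $2R$ in place of $R$, we have $|\dot x_i|\le2NR$. Each factor $f_i'$ then changes at rate at most $CNR$. It follows that

$$|\dot D_{i,j}|\le CN^2R^3\ \ \text{(type I)},\qquad |\dot D_{i,j}/D_{i,j}|\le CN^2R^2\ \ \text{(type II)}.$$

Since $N^2R^2|b-a|\le1/N$, for large $N$ the bound with $2R$ persists, and the path exists up to $b$.

Let $\Phi_b(x)$ be its endpoint. On each type, $\Phi_b$ is injective, being the identity or a flow. For type II, differentiating $x_N(b,\Phi_b(x))=x_N(a,x)$ gives

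$$\Phi_b'(x)=\frac{D_N(a,x)}{D_N(b,\Phi_b(x))}\ge\frac12 .$$

Every $x_i$ moves by at most $2N^{-9}$. For $y\in\mathcal Y_N$, the likelihood therefore changes by a factor of at most $e$.

*Step 3: The marginal density.* Write $\iota=\iota_1+\iota_2$, where $\iota_1$ integrates over the complement of $B$ and $\iota_2$ over $B$. Applying Step 2 to each type gives $\iota(b,y)\ge\iota_1(a,y)/(4e)$. The admissible $b$ have $\nu$-measure at least $N^{-17}/3$, and $\int\iota\,d\nu=1$. Hence $\iota_1\le12eN^{17}$.

For large $N$, the inequality $\iota>N^{18}$ thus forces $\iota\le2\iota_2$. We conclude that

$$\Pr(y\in\mathcal Y_N,\ \iota>N^{18})\le2E_y\pi_N(B)=2\pi_0(B)\to0. \qquad\square$$

### 3.4. Anosov maps.

Let $f$ be a $C^2$ Anosov diffeomorphism of $\mathbb T^d$ with stable and unstable bundles $E^s$ and $E^u$. Let $\theta$ be uniform on $\mathbb T^d$, with first coordinate $x$ and remaining coordinates $a$. Put $g_i=p(y_i|f^i\theta)$, and define $\mathcal Y_K$ as before.

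THEOREM 3.8. *Suppose that $\dim E^u=1$ and that the first coordinate vector $e_1$ lies nowhere in $E^s$. With $\Lambda_n=\max_{0\le i\le n}|Df^i(\theta)e_1|$, Algorithm H achieves $E_y\|\widehat\pi-\pi_N\|\le\delta+\Pr(y\notin\mathcal Y_K)$ at a cost polynomial in $N$, $K$ and $1/\delta$, for fixed $f$.*

*Proof.* Constants here depend on $f$. Put $v_i=Df^i(\theta)e_1$ and $J_i=\|Df^i(\theta)|_{E^u}\|$. The vectors $v_i$ are uniformly transversal to $E^s$. Both $|v_i|$ and $\Lambda_i$ are comparable to $J_i$, and $\|Df^{i-j}(f^j\theta)\|\le CJ_i/J_j$. The chain rule gives

$$|v_i'|\le C\sum_{j<i}J_iJ_j\le CJ_i^2 .$$

This proves (A1) for $P\ge CK$.

The image $\gamma$ of $I_n(\theta)$ under $f^n$ has speed comparable to $\Lambda_n(\theta)$, length at most $4P^{-2}$, and bounded curvature. We use the absolute continuity of the stable foliation [21, Section 6.2]: between nearby curves of bounded curvature that are uniformly transversal to $E^s$, the local stable holonomy is injective and has Jacobian bounded above and below.

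Apply this from $\gamma$ into segments of length $O(1/K)$ parallel to $e_1$, with transverse offsets in a $(d-1)$-dimensional ball of radius $c/K$. Stable leaves contract exponentially, so the function

$$\Psi(z)=\prod_{i\ge n}p(y_i|f^{i-n}z)$$

changes by a bounded factor under each holonomy. Averaging over the offsets gives

$$\Lambda_n(\theta)\int_{I_n(\theta)}g_n\cdots g_N\le C\int_\gamma\Psi\le CK^{d-1}\int_{\mathbb T^d}\Psi(z)\,dz .$$

The last integral is a probability density in $(y_n,\dots,y_N)$ and does not depend on $a$. Theorem 3.4 applies with $P=C(N+K^d+1/\delta)$. □

## 4. Comparison of batch rules.

In this section there is one chain, no resampling and no parameter $a$. We compare initial segments with full and random batches.

### 4.1. Initial segments.

Let $f$ be a $C^2$ map of $\mathbb T$ of degree $b$, with $f'\ge\lambda>1$. Put $x_i=f^i(x)$, $g_i=p(y_i|x_i)$ and $\Lambda_n=(f^n)'$. Start from the prior. For $n=1,\dots,N$, make $T$ Metropolis–Hastings steps with proposal (2.3) and target $\pi_n$.

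THEOREM 4.1. *Fix any data for which the first three derivatives of each $z\mapsto\log p(y_i|z)$ are bounded by $K$. There is $c_0=c_0(f,K)$ such that, for $\delta\in(0,1/2]$, $\varepsilon\in(0,1]$ and $T=\lceil(N/\delta)^{c_0}/\varepsilon\rceil$, the final law is within $\delta$ of $\pi_N$ in total variation.*

*If $f(z)=bz$ and $\varepsilon=(N/\delta)^{-3c_0}$, the unadjusted chain ends within $2\delta$ of $\pi_N$. This chain is (2.2) with*

$$n_k=\lceil k/T\rceil,\qquad S_k=\{1,\dots,n_k\},\qquad \beta_k=n_k/N,\qquad \varepsilon_k=\varepsilon b^{-2n_k}.$$

*Proof.* Constants depend on $f$ and $K$. After a rotation, $f$ has a lift $F$ with $F(0)=0$. Fix $n$ and use the coordinate $u=F^n(x)\in\mathbb R/b^n\mathbb Z$. In it, $\pi_n$ has density $\varpi_n=\pi_n/\Lambda_n$. Since $|\partial x_i/\partial u|\le\lambda^{i-n}$, both $\log\pi_n$ and $\log\Lambda_n$ are $C$-Lipschitz in $u$.

Fix an integer $L\ge1$. If $n>L$, partition the $u$-circle into the intervals $J=[jb^L,(j+1)b^L)$. If $n\le L$, use the single interval $J=[0,b^n)$. For $i\le n-L$, the state $x_i$ varies on $J$ by at most $\lambda^{i-n+L}$. Each remaining index contributes a bounded amount to the oscillation of $\log\varpi_n$. That oscillation is therefore at most $CL$ on $J$.

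*Step 1: A new observation hardly changes the weights of the intervals.* Let $r=\pi_{n-1}/\pi_n$. It is a function of $x_n$, is bounded by $e^K$, and satisfies $\pi_n(r)=1$. We claim that, for some $\omega<1$,

$$|\pi_n(r|J)-1|\le C\omega^L. \tag{4.1}$$

This is a filter stability estimate, as in [10]. It is trivial for $n\le L$. Otherwise the density of $x_n$ under $\pi_n(\cdot|J)$ is proportional to $\mathcal L_n\cdots\mathcal L_{n-L+1}\rho_J$, where, on $[0,1)$,

$$\rho_J(z)=\varpi_{n-L}(j+z),\qquad \mathcal L_i\rho(z)=p(y_i|z)\sum_{f(w)=z}\frac{\rho(w)}{f'(w)} .$$

Let $\mathcal C_A$ be the cone of positive functions on $[0,1)$ with $A$-Lipschitz logarithm. For large $A$ it contains all $\rho_J$. Each $\mathcal L_i$ maps it into $\mathcal C_{(A+C)/\lambda+K}\subset\mathcal C_{sA}$, for a fixed $s<1$. The latter cone has finite diameter in the Hilbert metric of $\mathcal C_A$. By Birkhoff's theorem, the $\mathcal L_i$ contract this metric by a uniform factor; see [22]. The normalized densities for any two intervals thus have ratio at most $\exp(C\omega^L)$. Since $1$ is an average of the numbers $\pi_n(r|J)$, (4.1) follows.

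*Step 2: Mixing within the intervals.* Let $\mathcal K$ be the Metropolis kernel, which is self-adjoint on $L^2(\pi_n)$. If $|u-u'|\le\sqrt\varepsilon$, the values of $\pi_n$ at the two points are comparable, and so are those of $\Lambda_n$. The drift in (2.3) is at most $C\varepsilon/\Lambda_n$. Both proposal densities in the $u$-coordinate are therefore at least $c\varepsilon^{-1/2}$. Consequently $\mathcal K$, and then $\mathcal K^2$, dominates

$$c\,\varepsilon^{-1/2}1_{\{|u-u'|\le\sqrt\varepsilon\}}\,du'.$$

Cut $J$ into equal pieces of length $w\in[\sqrt\varepsilon/4,\sqrt\varepsilon/2]$. Join two points of $J$ through uniform points of the intermediate pieces. The Cauchy–Schwarz inequality gives

$$\inf_{t\in\mathbb R}\int_J(\varphi-t)^2du\le\frac{|J|^2}{w^3}\iint_{u,u'\in J,\ |u-u'|\le\sqrt\varepsilon}(\varphi(u)-\varphi(u'))^2\,du\,du' .$$

Use the oscillation bound on $\log\varpi_n$ and sum over $J$. In $L^2(\pi_n)$ we obtain

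$$\|\varphi-\pi_n(\varphi|J)\|_2^2\le e^{CL}\varepsilon^{-1}\langle\varphi,(1-\mathcal K^2)\varphi\rangle. \tag{4.2}$$

Put $h=r-\pi_n(r|J)$ and $\varphi=\mathcal K^{2T}h$. The spectral theorem gives $\langle\varphi,(1-\mathcal K^2)\varphi\rangle\le\|h\|_2^2/T$. Since $h$ has mean zero on every $J$, (4.2) implies

$$\|\mathcal K^Th\|_2^2=\langle h,\varphi-\pi_n(\varphi|J)\rangle\le C\big(e^{CL}/(\varepsilon T)\big)^{1/2}.$$

Together with (4.1), this yields

$$\|\pi_{n-1}\mathcal K^T-\pi_n\|\le\|\mathcal K^Tr-1\|_2\le C\omega^L+C\big(e^{CL}/(\varepsilon T)\big)^{1/4}.$$

Markov kernels contract total variation, so the errors of the $N$ stages add. Take $L$ to be a large multiple of $\log(N/\delta)$, rounded up, and then take $c_0$ large. This proves the first assertion.

*Step 3: Removing the adjustment.* For linear $f$, the proposal in the $u$-coordinate is the Euler step of size $\varepsilon$ for $U=\log\varpi_n$. The first three derivatives of $U$ are bounded by $C$. On the real line, with $\Delta=u'-u$, the logarithm of the acceptance ratio is

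$$U(u')-U(u)-\frac\Delta2\big(U'(u)+U'(u')\big)-\frac\varepsilon8\big(U'(u')^2-U'(u)^2\big)=O(|\Delta|^3+\varepsilon|\Delta|).$$

Wrapping onto the circle can only increase the overall acceptance probability, since a minimum of sums is at least the sum of the minima. Each step is thus rejected with probability at most $C\varepsilon^{3/2}$. The adjusted and unadjusted chains agree except with probability $CNT\varepsilon^{3/2}$, which is at most $\delta$ for large $c_0$. □

### 4.2. Full and random batches.

Consider the doubling map with von Mises noise:

$$g_i(x)\propto\exp\big(\kappa\cos2\pi(2^ix-y_i)\big),\qquad y_i\in\mathbb T,\quad\kappa>0. \tag{4.3}$$

The amplitude of the last term of $(\log\pi_N)'$ exceeds the sum of all the other amplitudes, so $\pi_N$ has at least $2^N$ local maxima. Theorem 4.1 applies to all data. We now change only the rule that selects the batches.

THEOREM 4.2. *In the model (4.3), run (2.2) from the prior with arbitrary deterministic $\varepsilon_k>0$, $\beta_k\in[0,1]$ and $n_k\in\{1,\dots,N\}$, which may depend on $N$ but not on the data. Let the $S_k$ be independent uniform subsets of size $n_k$. Then, for every $k_*\le2^{N/10}$,*

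$$E_y\|\operatorname{Law}(\theta_{k_*}|y)-\pi_N\|\ge1-C_\kappa N^{-1/2}.$$

*Proof.* Constants depend on $\kappa$, and we may assume that $N$ is large. Put $m=\lfloor\sqrt N\rfloor$ and $h_k=\varepsilon_k\beta_k$. Call a step *tiny* if $\varepsilon_k<2^{-17N/8}$, *large* if $h_k\ge2^{-N/8}$, and *medium* otherwise. Call an index $i$ *early* if $i<m$ and *late* if $i\ge7N/8$. In Steps 1 and 2 we condition on the data and the batches.

*Step 1: Smaller steps do not see the early data.* Delete the whole drift from tiny steps, and delete the early terms from medium steps. Changing the drift by $v$ costs at most $v^2/(2\varepsilon_k)$ in relative entropy. The cost is at most $C\varepsilon_kN^24^N$ for a tiny step and $Ch_kN^24^m$ for a medium step. The total is at most $C2^{N/10}N^24^m2^{-N/8}$, which is exponentially small. By Pinsker's inequality it suffices to study the modified chain.

Every density $\rho$ of this chain satisfies

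$$\int|\rho'|\le2^{17N/16}. \tag{4.4}$$

Indeed, the initial density is constant. A step that is not tiny ends with a Gaussian convolution, after which $\int|\rho'|\le\varepsilon_k^{-1/2}$. A tiny step is a pure convolution and cannot increase $\int|\rho'|$.

*Step 2: A large step with a late index erases the past.* Call such a step a *reset*. Let $i$ be the largest index in its batch, and let $\Phi$ be its deterministic part. In each of $\Phi''$ and $\Phi'''$, the terms of lower index have total amplitude at most $1/7$ of that of term $i$.

Split $\mathbb T$ into $2^{i+2}$ equal arcs on which either the sine or the cosine of $2\pi(2^ix-y_i)$ has modulus at least $1/\sqrt2$. Throughout each arc,

$$|\Phi''|\ge ch_k2^{3i}\ge c2^{20N/8}\qquad\text{or}\qquad|\Phi'''|\ge ch_k2^{4i}\ge c2^{27N/8}.$$

Van der Corput's lemma [23, Chapter VIII] states that $|\int e^{\mathrm i\phi}|\le C_jA^{-1/j}$ over any interval on which $|\phi^{(j)}|\ge A$, for $j\ge2$. For every integer $l\ne0$, the integral of $e^{2\pi\mathrm il\Phi}$ over any subarc is therefore at most $C2^{-9N/8}$ in modulus. Integration by parts on each arc and (4.4) give

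$$\Big|\int\rho\,e^{2\pi\mathrm il\Phi}\Big|\le C2^{-9N/8}\Big(2^{i+2}+2\int|\rho'|\Big)\le C2^{-N/16}.$$

Since $\varepsilon_k\ge2^{-N/8}$, Parseval's identity shows that the density $\rho_+$ after the step satisfies

$$\int(\rho_+-1)^2\le C2^{-N/8}\sum_{l\ne0}e^{-4\pi^2\varepsilon_kl^2}\le C2^{-N/16}.$$

*Step 3: The final law is almost periodic.* For a large step $k$, let $p_k$ be the probability that it is a reset. Put $p_k=0$ for the other steps.

Draw the batch of a large step in random order. The first drawn index that is early or late, if there is one, is uniform among such indices. Hence the probability that the batch contains an early index and no late one is at most $(8m/N)p_k$. The probability that this happens with no later reset is at most

$$\frac{8m}N\sum_{k\le k_*}p_k\prod_{k<j\le k_*}(1-p_j)\le\frac{8m}N .$$

Outside this event, all modified steps after the last reset commute with the rotation by $2^{-m}$. If there is no reset, this is true of all steps. By Step 2, the final conditional law is then within $C2^{-N/32}$ of a law invariant under that rotation.

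*Step 4: The posterior is not almost periodic.* Put

$$\Psi(x,y)=\sum_{i=1}^{m-2}\cos2\pi(2^ix-y_i).$$

A law invariant under the rotation has vanishing Fourier coefficients at all frequencies $0<|l|<2^m$. Under it, $\Psi$ has second moment $(m-2)/2$, for every $y$.

Under the joint law of the model, $\Psi$ is a sum of $m-2$ independent bounded variables with a common mean $\tau>0$. By Chebyshev's inequality, the event $\{\Psi>\tau(m-2)/2\}$ has average posterior probability $1-O(1/m)$. Its probability under the chain is $O(1/m+m/N)$. This proves the theorem. □

## 5. Remarks.

For the model (4.3), Theorems 4.1 and 4.2 show that a growing batch reduces the cost of (2.2) from exponential to polynomial when it grows along the order of the observations. Random growing batches do not have this effect, even with tempering. Theorem 4.2 concerns a single unadjusted chain with a preassigned schedule. It is not a lower bound for all algorithms.

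The two positive results work in different ways. In the unadjusted chain of Theorem 4.1, the Langevin drift carries all the information about the data. In Section 3, resampling adjusts the weights of distant modes, and the drift enters the proof only through upper bounds. The essential ingredients there are the growing batch and the scale of the injected noise.

The exponents have not been optimized and are far too large to guide an implementation. We have not analyzed rounding errors, and Theorem 3.7 gives no rate of convergence. Sharper bounds, general parametric families, and systems with several unstable directions remain open.
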